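# The exact bandwidth threshold for $\mathcal L^2$ tests of quantile curves of nonstationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2010) proved that an integrated squared difference statistic, built from jackknifed local linear quantile estimates with bandwidth $b$, is asymptotically normal if $nb^4/\log^{10}n\to\infty$ and $nb^{9/2}=O(1)$. We determine how far the first condition can be relaxed, assuming that $nb$ grows at least as a power of $n$ and that the kernel vanishes at its endpoints. For geometrically contracting locally stationary series with Lipschitz marginal densities and bounded bivariate densities, $nb^2/\log^2n\to\infty$ is sufficient. An example at the median shows that this condition is necessary for the class, logarithm included. If the marginal and bivariate distribution functions are smooth at the quantile, the exact condition is $nb^2\to\infty$. In that case, which includes i.i.d. normal errors, a true null hypothesis is rejected with probability tending to one when $nb^2\to0$. This failure is caused by the jackknife, and we compute the term responsible for it.

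## 1. Introduction

A standard way to check a hypothesized regression curve is to integrate its squared distance from a kernel estimate; see Bickel and Rosenblatt (1973) and Härdle and Mammen (1993). The bandwidth $b$ determines which departures are visible. Alternatives of smoothness $s$ call for $b\asymp n^{-2/(4s+1)}$ [Ingster (1993)], so one would like the null distribution to remain valid for small bandwidths.

For quantile curves of locally stationary time series, such a test was developed by Zhou (2010), and Wu and Zhou (2017) extended it to time-varying coefficients. Theorem 3 of Zhou (2010) gives a normal limit when
$$nb^4/\log^{10}n\to\infty,\qquad nb^{9/2}=O(1).$$
The second condition controls the bias. Together they confine $b$ to the narrow range between $n^{-1/4}$ and $n^{-2/9}$.

The goal of this paper is to find the correct lower end of the range. Under the conditions of Section 3.1 it is
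$$nb^2/\log^2n\to\infty .$$
The logarithm cannot be removed, as we show with a stationary series satisfying both our assumptions and Zhou's. For smooth distributions the logarithm disappears, but the barrier at $n^{-1/2}$ remains. The second moment of each local linear estimate then has no correction of relative order $(nb)^{-1/2}$. The product moment of two estimates does have one, and the jackknife exposes it.

The closest earlier work is Mammen, Van Keilegom and Yu (2019). For independent data and a single Nadaraya–Watson quantile smoother, they showed that expanding moments permits smaller bandwidths than inserting a Bahadur representation. We follow that general strategy. Portnoy (2012) obtained nearly root-$n$ normal approximations for parametric regression quantiles, and Duttweiler (1973) computed the mean square of the classical Bahadur remainder. Second-order bias is studied by Franguridi, Gafarov and Wüthrich (2020). Arellano, Higgins and Weidner (2026) show that the delete-one jackknife can inflate the variance in quantile panels. We are not aware of an exact bandwidth threshold, or a second-moment expansion, for local linear or jackknifed quantile estimates under dependence.

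Our proof expands the optimal *value* of the check loss, whose derivative under a linear perturbation is the estimate. A characteristic function bound shows that this expansion may be differentiated inside expectations. The bound uses conditioning on separating blocks, a device familiar from Götze and Hipp (1983) and Berkes, Liu and Wu (2014). The remaining moments are computed by deleting neighbourhoods, as in Stein's method for local dependence.

Section 2 defines the statistic and the dependence measure. Section 3 states the results, and Section 4 contains the proofs.

## 2. Preliminaries

Write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\star$ for the $\mathcal L^2(\mathbb R)$ norm, the inner product and convolution. The standard normal distribution function is $\Phi$.

### 2.1. The model and the dependence measure

Fix $\alpha\in(0,1)$ and $Q\in\mathcal C^2[0,1]$. We observe
$$X_i=Q(t_i)+e_i,\qquad e_i=G(t_i,\mathcal F_i),\qquad t_i=i/n,\quad i=1,\dots,n,$$
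where $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$ and the $\varepsilon_i$ are i.i.d. The variable $\zeta_i(t)=G(t,\mathcal F_i)$ has distribution function $F(t,\cdot)$ and density $f(t,\cdot)$, with $F(t,0)=\alpha$. Thus $Q$ is the $\alpha$th quantile curve. Put
$$f(t)=f(t,0),\qquad \sigma^2(t)=\sum_{k\in\mathbb Z}\operatorname{cov}\big(I\{\zeta_0(t)\le0\},I\{\zeta_k(t)\le0\}\big).$$
Let $\mathcal F_k^*$ be $\mathcal F_k$ with all $\varepsilon_j$, $j\le0$, replaced by independent copies. We measure dependence by
$$\mathsf d(k)=\sup_t\mathbb E\min\{1,|G(t,\mathcal F_k)-G(t,\mathcal F_k^*)|\}.$$

### 2.2. The test statistic

Let $h_1=1$, $h_2=\sqrt2$ and $K_p(u)=K(u/h_p)/h_p$. For $t\in\mathcal T=[\sqrt2b,1-\sqrt2b]$ and $p=1,2$, let $\hat Q_p(t)$ be the intercept of any measurable minimizer of
$$\sum_i\rho_\alpha\big(X_i-\beta_0-\beta_1(t_i-t)\big)K_p\big((t_i-t)/b\big),\qquad \rho_\alpha(x)=x(\alpha-I\{x\le0\}).$$
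Set $\tilde Q=\omega_1\hat Q_1+\omega_2\hat Q_2$ and $K_*=\omega_1K_1+\omega_2K_2$. We consider the *jackknife* weights $(\omega_1,\omega_2)=(2,-1)$ used by Zhou, and the *plain* weights $(1,0)$.

Let $w\ge0$ be Lipschitz and not identically zero. For a hypothesized curve $Q^o$ define
$$U_n=n\sqrt b\int_{\mathcal T}(\tilde Q-Q^o)^2w-\frac{\|K_*\|^2}{\sqrt b}\int_0^1\frac{w\sigma^2}{f^2},\qquad V=2\|K_*\star K_*\|^2\int_0^1\frac{w^2\sigma^4}{f^4}.$$
Throughout, $Q=Q^o+n^{-1/2}b^{-1/4}\eta_n$, where $\eta_n$ converges uniformly to a continuous function $\eta$. The null hypothesis is $\eta_n=0$. The conclusion of Zhou's Theorem 3 is
$$U_n\Rightarrow N\Big(\int_0^1\eta^2w,\ V\Big).\tag{1}$$
The test of nominal level $\beta$ rejects if $U_n>z_{1-\beta}\sqrt V$, where $z_{1-\beta}=\Phi^{-1}(1-\beta)$. As in that theorem, the normalization uses the true $f$ and $\sigma$.

## 3. Main results

### 3.1. Assumptions

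- **(C1)** $f(t,x)$ is Lipschitz on $[0,1]\times\mathbb R$, and $\inf_tf(t)>0$.
- **(C2)** $\sigma$ is Lipschitz, and $\inf_t\sigma(t)>0$.
- **(C3)** $\mathbb E|\zeta_0(s)-\zeta_0(t)|\le C|s-t|$.
- **(C4)** $\mathsf d(k)\le C\chi^k$ for some $\chi\in(0,1)$.
- **(C5)** The pairs $(e_i,e_j)$, $i\ne j$, have uniformly bounded densities.
- **(K)** $K$ is a symmetric density with support $[-1,1]$, $K\in\mathcal C^1[-1,1]$ and $K(\pm1)=0$.
- **(B)** $nb\ge n^\gamma$ for some $\gamma>0$. Moreover $nb^{9/2}=O(1)$ for the jackknife weights, and $nb^{9/2}\to0$ for the plain weights.

Conditions (C1)–(C3) are Zhou's (A1)–(A3), and (C5) follows from his (A6). Condition (C4) is geometric moment contraction [Wu and Shao (2004)], truncated to allow heavy tails. It replaces his (A4)–(A5), which concern the one-step conditional distribution, and we do not claim that it follows from them. The requirement $K(\pm1)=0$ is additional; the Epanechnikov kernel satisfies it.

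### 3.2. The threshold for the whole class

**Theorem 1.** *Assume (C1)–(C5), (K) and (B). There are constants $d_n=O(\log n)$ and random variables $S_n\Rightarrow N(\int\eta^2w,V)$ such that, for some $A<\infty$,*
$$U_n=S_n+\frac1{b\sqrt n}\Big\{d_n+O_{\mathbb P}\big((nb)^{-1/16}\log^An\big)\Big\}.\tag{2}$$
*In particular, (1) holds if $nb^2/\log^2n\to\infty$.*

The bound on $d_n$ is attained by a series in which an observation very close to the median influences logarithmically many successors. Let $\varepsilon_i=(Z_i,J_i)$, with $Z_i$ standard normal and $J_i$ an independent Bernoulli$(1/2)$ variable. Say that lag $k\ge1$ is *active* at time $i$ if $J_{i-k}=0$ and $|Z_{i-k}|\le2^{-k}$. Almost surely, finitely many lags are active. Let $M_i=\operatorname{sign}Z_{i-k}$ for the largest active lag $k$, and $M_i=0$ if there is none. Put
$$e_i=Z_i+J_iM_i.\tag{3}$$

**Theorem 2.** *Let $\alpha=1/2$. The series with errors (3) satisfies (C1)–(C5) and conditions (A1)–(A6) of Zhou (2010). Under (K) and (B), for either choice of weights, (2) holds with*
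$$d_n=-(\Lambda+o(1))\log(nb)\quad\text{for some }\Lambda>0.$$

**Corollary 1.** *Let $\alpha=1/2$ and assume (K) and (B). Then (1) holds for every series satisfying (C1)–(C5) if and only if $nb^2/\log^2n\to\infty$.*

**Remark 1.** For $b=n^{-2/(4s+1)}$, Zhou's lower bandwidth condition requires $s>7/4$. The exact condition requires $s>3/4$. It therefore justifies the null distribution at $b=n^{-2/5}$, the usual choice for Lipschitz alternatives.

### 3.3. Smooth distributions and the effect of the jackknife

Two further conditions identify $d_n$.

- **(S1)** $|F(t,y)-\alpha-f(t)y-\lambda_0(t)y^2-\lambda_1(t)y|y||\le C|y|^3$, with $\lambda_0$ bounded and $\lambda_1$ continuous.
- **(S2)** For $i\ne j$ there are numbers $p_{ij}$ with $|\mathbb P(e_i\le y,e_j\le0)-\mathbb P(e_i\le0,e_j\le0)-p_{ij}y|\le Cy^2$.

The function $\lambda_1$ measures a corner of the density at the quantile. Both conditions hold with $\lambda_1=0$ for Gaussian series satisfying (C1) and (C5), including the Gaussian time-varying autoregression in Zhou's simulations.

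Let $\mathbb B$ be a two-sided Brownian motion and $\mu_2=\int u^2K$. The local linear fits to white noise are
$$z_p(u)=\int K_p(v)\Big(1+\frac{uv}{h_p^2\mu_2}\Big)d\mathbb B(v),\qquad z_*=\omega_1z_1(0)+\omega_2z_2(0).$$
Define
$$C_1=\int K_1(u)K_2(u)\,\mathbb E|z_1(u)-z_2(u)|\,du>0,\qquad C_2=4\sum_p\omega_p\langle K_*,K_p\rangle\int K_p(u)\,\mathbb E|z_p(u)|\,du.$$

**Theorem 3.** *Assume (S1), (S2) and the conditions of Theorem 1. Then (2) holds with*
$$d_n\to d=\int_0^1\frac w{f^2}\Big(-\omega_1\omega_2C_1\sigma-C_2\frac{\lambda_1\sigma^3}{f^2}\Big).$$
*For the plain weights and $\lambda_1=0$, it holds with $d_n=0$.*

**Corollary 2.** *Assume the conditions of Theorem 3.*

*(i) For the jackknife weights and $\lambda_1=0$, (1) holds if and only if $nb^2\to\infty$. Here $d=2C_1\int w\sigma/f^2>0$. The type I error tends to $1-\Phi(z_{1-\beta}-d/\sqrt{cV})>\beta$ if $nb^2\to c\in(0,\infty)$, and to $1$ if $nb^2\to0$.*

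*(ii) For the plain weights and $\lambda_1=0$, (1) holds if $b\ge n^{-a}$ for some $a<9/17$.*

*(iii) For the plain weights and the median of i.i.d. Laplace errors, (1) holds if and only if $nb^2\to\infty$.*

**Remark 2.** The constant $C_1$ is a weighted expected area between the two fitted lines. Observations in that area have residuals of opposite signs in the two fits. They lower the product moment of the fits, which enters the jackknife with a negative coefficient. Parts (i) and (ii) show that, for normal errors and $b=n^{-a}$ with $1/2<a<9/17$, the bias correction raises the limiting type I error from $\beta$ to $1$. We do not claim that $9/17$ is sharp.

## 4. Proofs

The letters $c,C$ denote positive constants and $L$ denotes a quantity $C\log^An$; all may change between occurrences. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. Bounds are uniform in $t\in\mathcal T$ and in the indices. Put
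$$N=nb,\qquad \nu=N^{-1/4},\qquad \delta=N^{-1/16},\qquad \Delta=\nu^2\delta=\nu^{9/4},\qquad m=\lceil\log^2n\rceil.$$
By (B), $L$ times any positive power of $\nu$ or $b$ tends to zero. Considering $b\le\nu$ and $b>\nu$ separately gives
$$\nu^2b^{1/4}\le\Delta+b^2.\tag{4}$$

### 4.1. Reduction and the linear term

In each $e_i$, replace the innovations with index at most $i-m$ by independent copies used only for that $i$. Attach these copies to $\varepsilon_i$. The new error has the same law as the old one and is a function of $m$ consecutive independent innovations. By (C4), all errors change by at most $\chi^{m/2}$, outside an event of negligible probability. A Lipschitz density is bounded, so bivariate distribution functions change by $O(\chi^{m/2})$.

From now on $e_i$ denotes the new error, while $\hat Q_p$ is still computed from the original data. Let $\psi_i=\alpha-I\{e_i\le0\}$. The same coupling gives
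$$|\operatorname{cov}(I\{e_i\le y\},I\{e_j\le y'\})|\le C\chi^{|i-j|/2}.\tag{5}$$
By (C1) and (C3), the signs of $\zeta_0(s)$ and $\zeta_0(t)$ differ with probability $O(|s-t|^{1/2})$. Hence
$$\sum_{|j-i|<m}\operatorname{cov}(\psi_i,\psi_j)=\sigma^2(t_i)+O(Ln^{-1/2}),\qquad m\le i\le n-m.\tag{6}$$

Fix $t$ and write
$$u_i=\frac{t_i-t}b,\qquad K_{pi}=K_p(u_i),\qquad f_i=\frac{f(t_i)}{f(t)},\qquad \bar e_i=f(t)\sqrt N\,e_i,$$
$$a_i=f(t)\sqrt N\{Q(t_i)-Q(t)-Q'(t)(t_i-t)\}.$$
For $|u_i|\le\sqrt2$ we have $a_i=O(\sqrt Nb^2)=O(b^{1/4})$. The density of $\bar e_i$ is $O(\nu^2)$.

Apply Gram–Schmidt to $(1,u)$ to obtain an affine map $x_p:\mathbb R\to\mathbb R^2$ such that $x_{pi}=x_p(u_i)$ satisfies $N^{-1}\sum_iK_{pi}f_ix_{pi}x_{pi}^\top=I_2$. For bounded $u$,
$$x_p(u)=\big(1,\ u/(h_p\sqrt{\mu_2})\big)^\top+O(b+N^{-1}).$$
Put $\iota_p=x_p(0)$, $\kappa_{pi}=K_{pi}\iota_p^\top x_{pi}$ and $c_i=\sum_p\omega_p\kappa_{pi}$. Define
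$$B_p=N^{-1}\sum_iK_{pi}f_ia_ix_{pi},\qquad W_p=\nu^2\sum_iK_{pi}x_{pi}\psi_i+B_p,$$
$$y_{pi}=x_{pi}^\top W_p-a_i,\qquad g=\sum_p\omega_p\iota_p^\top W_p+f(t)b^{1/4}\eta_n(t).$$
Thus $g=g(t)$ is the linearization of $f(t)\sqrt N(\tilde Q-Q^o)(t)$.

**Lemma 1.** *The variables $W_p$ and $g$ have means $O(b^{1/4})$ and bounded moments of every order. Along sequences with $t\to t_0$ and $u_i\to u$,*
$$(g,y_{1i},y_{2i})\Rightarrow\sigma(t_0)\,(z_*,z_1(u),z_2(u)).\tag{7}$$
*Moreover, for some $S_n\Rightarrow N(\int\eta^2w,V)$,*
$$b^{-1/2}\Big\{\int_{\mathcal T}\frac{g^2w}{f^2}-\|K_*\|^2\int_0^1\frac{w\sigma^2}{f^2}\Big\}=S_n+O\big(LN^{-1}b^{-1/2}\big).\tag{8}$$

*Proof.* The means are bounded through $a_i$. For the moments, split the sum into blocks of length $m$ and apply Rosenthal's inequality and (5) to the odd and even blocks separately. For (7), use blocks of length $\lceil N^{1/4}\rceil$ separated by gaps of length $m$, Lyapunov's theorem and (6).

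Write $g=g_0+\mathbb Eg$, where $g_0=\nu^2\sum c_i\psi_i$. We have
$$\iota_p^\top B_p=f\sqrt Nb^2\{h_p^2\mu_2Q''/2+o(1)\},$$
and $\sum\omega_ph_p^2=0$ for the jackknife. So (B) gives $\mathbb Eg=b^{1/4}(f\eta+o(1))$ for both choices of weights. The squared mean therefore contributes $\int\eta^2w+o(1)$ to (8).

The process $g_0$ is $3b$-dependent in $t$. Consequently the cross term has variance $O(b^{1/2})$. By (6) and the Lipschitz continuity of the weights,
$$\mathbb Eg_0^2=\sigma^2\|K_*\|^2+O(b+LN^{-1}+Ln^{-1/2}).$$

Finally, split $b^{-1/2}\int_{\mathcal T}(g_0^2-\mathbb Eg_0^2)w/f^2$ over intervals of length $3b$. This gives $O(1/b)$ one-dependent variables with fourth moments $O(b^2)$. As in (7), the pair $(g_0(t),g_0(t+bv))$ converges, with moments, to a Gaussian pair with covariance $\sigma^2(t)K_*\star K_*(v)$. The variance of the sum thus tends to $V$, and the central limit theorem for one-dependent arrays applies. $\square$

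### 4.2. Expansion of the optimal value

We omit $p$ when one bandwidth is involved. Parametrize the value of a line at $t_i$ as
$$Q(t)+Q'(t)(t_i-t)+x_i^\top\theta/(f(t)\sqrt N).$$
The fitted parameter $\hat\theta$ satisfies $\iota^\top\hat\theta=f(t)\sqrt N(\hat Q-Q)(t)$. By the identity of Knight (1998), the rescaled loss $\nu^2\sum K_i\rho_\alpha(\bar e_i+a_i-x_i^\top\theta)$ equals $\mathcal A(\theta)-W^\top\theta$ up to a constant, where
$$\mathcal A(\theta)=\nu^2\sum_iK_i\int_0^{x_i^\top\theta-a_i}\big(I\{\bar e_i\le v\}-I\{\bar e_i\le0\}\big)dv+B^\top\theta$$
is convex. Define $q_i$ and $\xi_i$ by
$$\mathbb P(\bar e_i\le y)-\alpha=\nu^2f_iy+\nu^4q_i(y),\qquad \xi_i(y)=I\{\bar e_i\le y\}-I\{\bar e_i\le0\}-\{\mathbb P(\bar e_i\le y)-\alpha\}.$$
Then $q_i(0)=0$ and $|q_i'(y)|\le C|y|$. The increments of $R(\theta)=\mathcal A(\theta)-|\theta|^2/2$ are line integrals of
$$r(\theta)=\nu^2\sum_iK_ix_i\,\xi_i(x_i^\top\theta-a_i)+\nu^2N^{-1}\sum_iK_ix_i\,q_i(x_i^\top\theta-a_i).$$
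Put
$$\Psi(z)=\max_{|\theta|\le3m}\{z^\top\theta-\mathcal A(\theta)\},\qquad Y^\pm=\pm\frac{\Psi(W\pm\Delta\iota)-\Psi(W)}\Delta.$$
The function $\Psi$ is convex and $3m$-Lipschitz, so $Y^-\le Y^+$ and $|Y^\pm|\le L$.

**Lemma 2.** *There is an event $\Omega_n$, whose complement has negligible probability, on which the following hold for all $t$. First, $|W|\le m$ and, for $|\theta|,|\theta'|\le3m$,*
$$|r(\theta)|\le L\nu,\qquad |r(\theta)-r(\theta')|\le L(\nu|\theta-\theta'|^{1/2}+\nu^2).\tag{9}$$
*Second,*
$$\Psi(z)=|z|^2/2-R(z)+|r(z)|^2/2+O(L\nu^{5/2}),\qquad |z|\le2m,\tag{10}$$
$$Y^+=\iota^\top W-\iota^\top r(W)+O(L\nu^{5/4}),\qquad Y^--\Delta\le\iota^\top\hat\theta\le Y^++\Delta.\tag{11}$$

*Proof.* Split each sum into residue classes modulo $m$; the terms in a class are independent. Hoeffding's inequality bounds $W$. Since $\operatorname{var}(\xi_i(y)-\xi_i(y'))\le C\nu^2|y-y'|$, Bernstein's inequality gives (9) on any net of polynomial size in $(t,\theta,\theta')$.

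All coefficients have polynomially bounded Lipschitz constants. Choose the net so that they, and the thresholds for $e_i$, move by at most $1/n$ within a cell. By Bernstein's inequality, at most $L$ errors lie within $1/n$ of their thresholds at a net point. The bounds therefore extend off the net.

At $\theta=z+v$, the expression maximized in $\Psi(z)$ equals $|z|^2/2-|v|^2/2-R(z+v)$. Since $R$ is $L\nu$-Lipschitz, every maximizer has $|v|\le L\nu$. For such $v$, (9) shows that the expression is
$$|z|^2/2-R(z)+|r(z)|^2/2-|v+r(z)|^2/2+O(L\nu^{5/2}).$$
This proves (10), and shows that every maximizer is $z-r(z)+O(L\nu^{5/4})$. The quotient $Y^+$ averages $\iota^\top\theta$ over maximizers along the segment from $W$ to $W+\Delta\iota$. This gives the first part of (11).

The rescaled losses for the original and new errors differ negligibly, uniformly in $\theta$. On the circle $|\theta-W|=1$, both exceed their value at $W$ by at least $1/4$. By convexity $|\hat\theta-W|\le1$, and $\hat\theta$ attains $\Psi(W)$ up to a negligible error. Inserting $\hat\theta$ into the definition of $\Psi(W\pm\Delta\iota)$ gives the second part. $\square$

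The variables $W$, $g$, $Y^\pm$, $r(\theta)$ and $\Psi(z)$ have deterministic bounds polynomial in $n$ and their arguments. We may therefore ignore $\Omega_n^c$ in their moments.

### 4.3. Smoothing inside expectations

Fix a real radial Schwartz function $k$ on $\mathbb R^2$ whose Fourier transform is $1$ on the unit disc and vanishes outside the disc of radius $2$. Let $k_s(v)=s^{-2}k(v/s)$ and $\bar\Psi=\Psi\star k_\delta$. In all convolutions below, the region $|v|>1$ makes a negligible contribution.

**Lemma 3.** *For $\tilde g\in\{1,g\}$ and deterministic $|v|\le1$,*
$$\mathbb E[\tilde g\{\Psi(W+v)-\bar\Psi(W+v)\}]=O(L\Delta^2).$$

*Proof.* Since $\Psi$ is $3m$-Lipschitz, $\Psi-\Psi\star k_{\Delta^2}=O(L\Delta^2)$. The Fourier transform of $k_{\Delta^2}-k_\delta$ is supported in $\delta^{-1}\le|\lambda|\le2\Delta^{-2}$. We construct a $\sigma$-field $\mathcal G$, with $\Psi$ measurable, such that
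$$\mathbb E\big|\mathbb E[\tilde g\,e^{\mathrm i\lambda^\top W}\mid\mathcal G]\big|\quad\text{is negligible, uniformly for these }\lambda.\tag{12}$$
This suffices. In $\int\Psi(z)(k_{\Delta^2}-k_\delta)(W+v-z)\,dz$, the region $|z|>n$ is negligible because $|W|\le C\sqrt N$. On the remaining region, apply Fourier inversion and (12). By linearity, we need (12) only with $\tilde g$ equal to $1$ or a single $\psi_j$.

*The $\sigma$-field.* Divide the innovations into alternating separators of length $m$ and free blocks of length $M=m^3$. Let $\mathcal S$ be generated by the separators. Let $I_l$ be the set of $i$ whose $m$ innovations meet the $l$th free block. These groups are disjoint, have at most $2M$ elements, and are independent given $\mathcal S$. Errors outside all groups are $\mathcal S$-measurable.

Choose $C_0$ so that observations with $|\bar e_i|>C_0m$ contribute zero to the sum defining $\mathcal A$ on $|\theta|\le3m$. Let $E_l$ be the event that $|\bar e_i|>C_0m$ for all $i\in I_l$. Let $\mathcal G$ reveal $\mathcal S$, every indicator $I(E_l)$, and all errors in groups for which $E_l$ fails. Then $\Psi$ is $\mathcal G$-measurable, and the groups remain independent given $\mathcal G$.

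Put $\vartheta(u)=\nu^2K_p(u)\lambda^\top x(u)$ and
$$\Theta_l=\sum_{i\in I_l}\vartheta(u_i)\psi_i,\qquad \Sigma_l=\sum_{i\in I_l}\psi_i,\qquad \beta_l=|\mathbb E[e^{\mathrm i\Theta_l}\mid\mathcal G]|.$$
The conditional expectation in (12) is bounded in modulus by the product of the $\beta_l$, omitting the group containing $j$. Let primes denote a copy obtained by resampling the free block. Since $x-y\ge(x^2-y^2)/2$ for $0\le y\le x\le1$,
$$1-\mathbb E\beta_l=\mathbb E\big\{\mathbb P(E_l\mid\mathcal S)-|\mathbb E[e^{\mathrm i\Theta_l}I(E_l)\mid\mathcal S]|\big\}\ge\tfrac12\mathbb E\big[\{1-\cos(\Theta_l-\Theta_l')\}I(E_l\cap E_l')\big].\tag{13}$$

*A group fluctuates.* Apart from at most $2m$ terms, $\Sigma_l$ depends only on its free block. For a complete group, (6) and (C2) show that this interior sum has variance at least $cM$. Since $m^2=o(M)$, we get $\mathbb E(\Sigma_l-\Sigma_l')^2\ge cM$. The difference is an integer of modulus at most $2M$, and $\mathbb P(E_l^c)\le L\nu^2$. Therefore
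$$\mathbb P(\Sigma_l\ne\Sigma_l',\ E_l\cap E_l')\ge c/M.\tag{14}$$

*Many groups avoid resonance.* Let $\tau=\nu^2|\lambda|\in[N^{-7/16},2N^{5/8}]$. The function $\vartheta$ is $C\tau$-Lipschitz. By (K), the product of $K_p$ and a nonzero affine function is not constant on $[-h_p,h_p]$. Compactness of the unit circle gives an interval of length at least $c$ on which $|\vartheta'|\ge c\tau$.

Set $s=c_0\min(1,\tau)/M$. Call a point $u$ of this interval *good* if
$$\operatorname{dist}(j'\vartheta(u),2\pi\mathbb Z)\ge2s\quad\text{for all }1\le j'\le2M.$$
Each $j'$ excludes measure at most $C(1+j'\tau)s/(j'\tau)\le Cc_0/M$. For small $c_0$, at least half of the interval is good. Thus at least $cN/M$ complete groups lie within $O(M/N)$ of a good point $u$. For such a group,
$$\Theta_l-\Theta_l'=\vartheta(u)(\Sigma_l-\Sigma_l')+O(\tau M^2/N),$$
and the error is $o(s)$. By (13) and (14), $\mathbb E\beta_l\le1-cs^2/M$.

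The $\beta_l$ with indices of the same parity are independent. The expectation in (12) is consequently at most $\exp(-cNs^2/M^2)\le\exp(-N^{1/8}/L)$, which is negligible. $\square$

On $\Omega_n$, (9) and (10) give $\nabla^2\bar\Psi=I_2+O(L\nu/\delta^2)=O(1)$ within distance $1$ of $W$. They also give
$$\nabla\bar\Psi(W)=W-(r\star k_\delta)(W)+\tfrac12\nabla(|r|^2\star k_\delta)(W)+O(L\nu^{5/2}/\delta).$$
Since $\nu^{5/2}/\delta=\Delta$, Lemma 3 yields, for both signs and $\tilde g\in\{1,g\}$,
$$\mathbb E[\tilde g(Y^\pm-\iota^\top W)]=\mathbb E\Big[\tilde g\,\iota^\top\Big\{-r\star k_\delta+\tfrac12\nabla(|r|^2\star k_\delta)\Big\}(W)\Big]+O(L\Delta).\tag{15}$$
Subtracting the two versions with $\tilde g=1$ gives
$$\mathbb E(Y^+-Y^-)=O(L\Delta).\tag{16}$$

### 4.4. The second moment

For a function $\Gamma$ on $\mathbb R$ and given $(p,i)$, write
$$\Gamma^{[s]}(y)=\int\Gamma(y-x_{pi}^\top v)k_s(v)\,dv.$$
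This is convolution with an even Schwartz kernel of integral one, at a scale comparable to $s$. Define
$$\mathcal L_{pij}(\Gamma)=\mathbb E\big[c_j\Gamma^{[\delta]}(y_{pi})+K_{pj}\,x_{pi}^\top x_{pj}\;g\;(\Gamma^{[\delta]})'(y_{pi})\big].$$
Lemma 1 gives three bounds:
$$\mathcal L_{pij}(\Gamma)=\begin{cases}O(1)&\text{if $\Gamma$ is $C$-Lipschitz and }\Gamma(0)=0,\\ O(a/\delta)&\text{if }|\Gamma(y)|\le a(1+y^2),\\ O(b^{1/4})&\text{if }\Gamma(y)=ay,\ |a|\le C.\end{cases}\tag{17}$$
Let
$$\Gamma_{ij}(y)=\nu^{-2}\mathbb E[\psi_j\xi_i(y)],\qquad \Upsilon(y,y')=(|y|+|y'|-|y-y'|)/2.$$
Each $\Gamma_{ij}$ is $C$-Lipschitz and vanishes at zero.

**Lemma 4.** *For $\tilde g\in\{1,g\}$, $p,q\in\{1,2\}$ and deterministic $|v|\le1$,*
$$\mathbb E[\tilde g\,r_p(W_p+v)r_q(W_q+v)^\top]=\frac{\nu^2}N\sum_if_iK_{pi}K_{qi}x_{pi}x_{qi}^\top\,\mathbb E[\tilde g\,\Upsilon(y_{pi}+x_{pi}^\top v,\ y_{qi}+x_{qi}^\top v)]+O(L\nu^{5/2}).\tag{18}$$
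*Also,*
$$\mathbb E[g\,\iota_p^\top(r_p\star k_\delta)(W_p)]=\frac{\nu^2}N\sum_i\kappa_{pi}\Big\{\mathbb E[g\,q_i(y_{pi})]+\sum_{|j-i|<m}\mathcal L_{pij}(\Gamma_{ij})\Big\}+O(L\Delta).\tag{19}$$

*Proof.* The density bound for $\bar e_i$ shows that, for $s\in\{\nu,\delta\}$ and deterministic $y$,
$$\mathbb E\sup_{|y'-y|\le s}\Big|\frac{d^l}{dy'^{\,l}}\xi_i^{[s]}(y')\Big|\le\begin{cases}C\nu^2(1+|y|),&l=0,\\ C\nu^2s^{1-l},&l=1,2.\end{cases}\tag{20}$$
Let $\mathbf W=(W_1,W_2)$, and let $\mathbf V_i$ be the part of $\mathbf W$ contributed by the $\psi_j$ with $|j-i|<m$. Then $|\mathbf V_i|\le L\nu^2$, and $e_i$ is independent of $\mathbf W-\mathbf V_i$. Both $g$ and $y_{pi}$ are affine functions of $\mathbf W$.

*Proof of (18).* By (9), replacing $r$ by $r\star k_\nu$ and dropping the $q_i$ terms changes $r$ by $O(L\nu^{3/2})$. It changes the left side of (18) by $O(L\nu^{5/2})$. What remains is $\nu^4$ times a double sum, with bounded coefficients, of expectations of
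$$\Xi_{ij}(\mathbf W)=\tilde g\;\xi_i^{[\nu]}(y_{pi}+x_{pi}^\top v)\;\xi_j^{[\nu]}(y_{qj}+x_{qj}^\top v).$$

Suppose $|i-j|\ge2m$. By independence and centering, $\Xi_{ij}$ has mean zero at each of $\mathbf W-\mathbf V_i$, $\mathbf W-\mathbf V_j$ and $\mathbf W-\mathbf V_i-\mathbf V_j$. Thus $\mathbb E\Xi_{ij}(\mathbf W)$ is the mean of a mixed second difference. The variables $e_i$, $e_j$ and $\mathbf W-\mathbf V_i-\mathbf V_j$ are independent. By (20), this mean is $O(L\nu^4\cdot\nu^3)$. These $O(N^2)$ pairs contribute $O(L\nu^3)$.

For the $O(Nm)$ other pairs, delete both neighbourhoods from $\mathbf W$. By (20) and the boundedness of $\xi_i^{[\nu]}$, this costs $O(L\nu^4)$ per pair. The argument is then independent of $(e_i,e_j)$. For $i\ne j$, (C5) bounds the expectation by $O(L\nu^4)$. For $i=j$, use
$$\mathbb E[\xi_i(y)\xi_i(y')]=\nu^2f_i\Upsilon(y,y')+O\big(\nu^4(y^2+y'^2)\big).$$
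Since $\Upsilon$ is Lipschitz, removing the smoothing and restoring $\mathbf W$ costs $O(L\nu^3)$ in total. This proves (18).

*Proof of (19).* The $q_i$ terms give the first sum, with smoothing error $O(\nu^2\delta)$. For the others, expand $g\,\xi_i^{[\delta]}(y_{pi})$ to first order around $\mathbf W-\mathbf V_i$. The constant term has mean zero. By (20), the remainder has mean $O(L\nu^6/\delta)$.

In the linear term, delete all $\psi_j$ with $|j-i|<2m$ from the base point, at a cost of the same order. The base point is now independent of $(e_i,\mathbf V_i)$. Integrating out that pair replaces $\psi_j\xi_i^{[\delta]}$ by $\nu^2\Gamma_{ij}^{[\delta]}$, and likewise for the derivative. Restore $\mathbf W$, using $|(\Gamma_{ij}^{[\delta]})''|\le C/\delta$. We obtain
$$\mathbb E[g\,\xi_i^{[\delta]}(y_{pi})]=\nu^4\sum_{|j-i|<m}\mathcal L_{pij}(\Gamma_{ij})+O(L\nu^6/\delta).$$
Multiply by $\nu^2\kappa_{pi}$ and sum. The total error is $O(L\nu^4/\delta)=O(L\Delta)$. $\square$

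Put $D=\sum_p\omega_p(Y_p^+-\iota_p^\top W_p)$ and $\mathcal E(t)=2gD+D^2$.

**Proposition 1.** *We have $\mathbb E\mathcal E(t)=\nu^2\{\mathrm I(t)+\mathrm{II}(t)+\mathrm{III}(t)\}+O(L\Delta+Lb^2)$, where*
$$\mathrm I=-\frac{\omega_1\omega_2}N\sum_if_i\kappa_{1i}\kappa_{2i}\mathbb E|y_{1i}-y_{2i}|,\qquad \mathrm{II}=-\frac2N\sum_{p,i}\omega_p\kappa_{pi}\mathbb E[g\,q_i(y_{pi})],$$
$$\mathrm{III}=-\frac2N\sum_{p,i}\omega_p\kappa_{pi}\sum_{0<|j-i|<m}\mathcal L_{pij}(\Gamma_{ij}).$$

*Proof.* Let $H(y)=|y|$. Take the trace of (18) with $p=q$ and integrate against the derivative of $k_\delta$, whose $\mathcal L^1$ norm is $O(1/\delta)$. For $\tilde g=g$, the quadratic term in (15) equals
$$\frac{\nu^2}{2N}\sum_if_i\kappa_{pi}K_{pi}|x_{pi}|^2\,\mathbb E[g\,(H^{[\delta]})'(y_{pi})]+O(L\Delta).\tag{21}$$
Direct calculation gives
$$\Gamma_{ii}(y)=f_i\{(\alpha-\tfrac12)y+\tfrac12|y|\}+O(\nu^2y^2).$$
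By (17) and (4), its linear part and remainder contribute $O(L\Delta+Lb^2)$ to (19). The derivative term in $\mathcal L_{pii}(f_iH/2)$ cancels (21) in (15). Since $H^{[\delta]}=H+O(\delta)$,
$$2\mathbb E[gD]=-\frac{\nu^2}N\sum_{p,i}\omega_pf_i\kappa_{pi}c_i\mathbb E|y_{pi}|+\nu^2(\mathrm{II}+\mathrm{III})+O(L\Delta+Lb^2).$$
By (11) and (18),
$$\mathbb ED^2=\frac{\nu^2}N\sum_{p,q,i}\omega_p\omega_qf_i\kappa_{pi}\kappa_{qi}\mathbb E\Upsilon(y_{pi},y_{qi})+O(L\Delta).$$
On adding, all terms in $\mathbb E|y_{pi}|$ cancel. The terms in $\mathbb E|y_{1i}-y_{2i}|$ give $\nu^2\mathrm I$. $\square$

### 4.5. Proofs of the main results

*Proof of Theorem 1.* By (11) and (16),
$$n\sqrt b\int_{\mathcal T}(\tilde Q-Q^o)^2w=b^{-1/2}\int_{\mathcal T}(g^2+\mathcal E)\frac w{f^2}+O_{\mathbb P}(L\Delta b^{-1/2}).$$
Lemma 1 treats $g^2$. The process $\mathcal E$ is $3b$-dependent, and $\mathbb E\mathcal E^2\le L\nu^2$ by Lemma 2. Its contribution therefore has variance $O(L\nu^2)=o(1)$.

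Note that $\nu^2b^{-1/2}=1/(b\sqrt n)$ and $Lb^{3/2}\to0$. Proposition 1 now gives (2), after absorbing $o_{\mathbb P}(1)$ terms in $S_n$, with
$$d_n=\int_{\mathcal T}(\mathrm I+\mathrm{II}+\mathrm{III})\,w/f^2.$$
By Lemma 1, $\mathrm I$ and $\mathrm{II}$ are bounded. By (5) and (17),
$$|\mathcal L_{pij}(\Gamma_{ij})|\le C\min\{1,\nu^{-2}\delta^{-1}\chi^{|i-j|/2}\}.$$
Summing over $j$ gives $\mathrm{III}=O(\log n)$. $\square$

*Proof of Theorem 2.* We first check the conditions for the original errors (3). They are stationary and symmetric. Their conditional distribution function given the past is $\frac12\Phi(x)+\frac12\Phi(x-M_i)$. This gives (C1), (C3), (C5) and Zhou's bound (A6) on the conditional density.

Resampling innovations at lags $k$ and beyond changes $M_i$ with probability $O(2^{-k})$. This gives (C4). It also gives geometric decay of the physical dependence measures of the conditional distribution function and its first three derivatives, hence (A4) and (A5).

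If $J_i=0$ and $|Z_i|>1$, the sign of $Z_i$ affects only $e_i$. Conditioning on everything except these signs gives $\sigma^2\ge\mathbb P(J_0=0,|Z_0|>1)/4>0$. Thus (C2) holds.

We next compute $\Gamma_{i,i+k}$; the reduction of Section 4.1 changes it negligibly. If $k<0$, or if $k>0$ and $J_i=1$, then $e_{i+k}$ does not involve $Z_i$. Integrating over $Z_i$ shows that these cases contribute a linear function plus $O(\nu^2y^2)$.

Now let $k>0$, $J_i=0$ and $Z_i=x$. Unless $k$ is the largest active lag at time $i+k$, reversing the signs of all other $Z$'s reverses $\psi_{i+k}$. Hence
$$\mathbb E[\psi_{i+k}\mid J_i=0,Z_i=x]=\tfrac12\{\Phi(1)-\tfrac12\}\,P_k\operatorname{sign}(x)\,I\{|x|\le2^{-k}\},$$
where $P_k=1-O(2^{-k})$ is the probability that no larger lag is active. Integrating over $x$, for $k\ge1$ we get
$$\Gamma_{i,i+k}(y)=\ell_ky+c_*P_k\min(|y|,T_k)+O\big(\nu^2(1+y^2)\big).$$
Here $\ell_k$ is bounded, $T_k=f\sqrt N2^{-k}$ and $c_*=\Phi'(0)\{\Phi(1)-\frac12\}/(4f)>0$.

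By (17), all linear parts and remainders contribute $o(1)$ to $\mathrm{III}$. For $H_k(y)=\min(|y|,T_k)$, distinguish three ranges.

- If $T_k\le1/\log n$, then $H_k^{[\delta]}\to0$ uniformly. Its derivative is bounded and tends to zero outside every neighbourhood of zero. By (7), $\mathcal L_{pi,i+k}(H_k)=o(1)$ uniformly. It is also $O(T_k/\delta)$ by (17). These lags contribute $o(\log n)$.
- The lags with $1/\log n<T_k<\log n$ contribute $O(\log\log n)$.
- There are $(\frac12+o(1))\log_2N$ lags with $T_k\ge\log n$. For them, $H_k^{[\delta]}$ and its derivative converge to $|y|$ and $\operatorname{sign}y$, locally uniformly away from zero.

Let $s_p(u)>0$ be the standard deviation of $z_p(u)$. Since $\operatorname{cov}(z_*,z_p(u))=\langle K_*,K_p\rangle$,
$$\mathbb E|z_p(u)|=\sqrt{2/\pi}\,s_p(u),\qquad \mathbb E[z_*\operatorname{sign}z_p(u)]=\sqrt{2/\pi}\,\langle K_*,K_p\rangle/s_p(u).$$
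It follows from (7) that
$$\mathrm{III}=-\big\{c_*\sigma\sqrt{2/\pi}\,(\mathcal J+\mathcal J')+o(1)\big\}\log_2N,$$
where
$$\mathcal J=\sum_p\omega_p\int K_pK_*s_p,\qquad \mathcal J'=\sum_p\omega_p\langle K_*,K_p\rangle\int\frac{K_p^2(u)}{s_p(u)}\Big(1+\frac{u^2}{h_p^2\mu_2}\Big)du.$$

It remains to prove $\mathcal J+\mathcal J'>0$. This is clear for the plain weights. For the jackknife, $s_1^2$ is an even quadratic with positive coefficients, and $s_2(u)=2^{-1/4}s_1(u/\sqrt2)$. Hence $s_2\le s_1$ and $s_1(\sqrt2u)\le\sqrt2s_1(u)$. The latter inequality gives $\int K_2^2s_1\le\int K_1^2s_1$. By the Cauchy–Schwarz inequality,
$$\mathcal J=4\int K_1^2s_1-2\int K_1K_2(s_1+s_2)+\int K_2^2s_2\ \ge\ \int K_2^2s_2>0.$$
The integral in $\mathcal J'$ for $p=2$ is $2^{-1/4}$ times the one for $p=1$. So $\mathcal J'$ is a positive multiple of
$$2\langle K_*,K_1\rangle-2^{-1/4}\langle K_*,K_2\rangle\ \ge\ 4\|K_1\|^2-4\langle K_1,K_2\rangle\ \ge\ 0.$$
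Since $\mathrm I$ and $\mathrm{II}$ are bounded, the theorem follows. $\square$

*Proof of Theorem 3.* By (S2), for $i\ne j$ the function $\Gamma_{ij}$ is linear with bounded slope, up to $O(\nu^2(1+y^2))$. By (17) and (4), $\nu^2\mathrm{III}=O(L\Delta+Lb^2)$. We may therefore omit $\mathrm{III}$ from $d_n$. By (7), $\mathrm I\to-\omega_1\omega_2C_1\sigma(t)$ uniformly.

Condition (S1) gives
$$q_i(y)=\{\lambda_0(t_i)y^2+\lambda_1(t_i)y|y|\}/f^2(t)+O(\nu^2|y|^3).$$
Third central moments of $\mathbf W$ are $O(L\nu^2)$, by $m$-dependence. Thus $\mathbb E[gy_{pi}^2]=O(L\nu^2+b^{1/4})$. By (4), the $\lambda_0$ term and the cubic remainder may also be omitted. For the plain weights and $\lambda_1=0$, nothing is left.

In general, Gaussian integration by parts gives
$$\mathbb E\big[z_*z_p(u)|z_p(u)|\big]=2\langle K_*,K_p\rangle\,\mathbb E|z_p(u)|.$$
By (7), the remaining part of $\mathrm{II}$ converges uniformly to $-C_2\lambda_1\sigma^3/f^2$. $\square$

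*Proof of the corollaries.* The $O_{\mathbb P}$ term inside the braces in (2) is $o_{\mathbb P}(1)$. Suppose $nb^2/\log^2n\not\to\infty$. For the errors (3), Theorem 2 and (B) give a subsequence along which $U_n-S_n$ tends in probability to a negative constant or to $-\infty$. So (1) fails. Together with Theorem 1, this proves Corollary 1.

Corollary 2(i) follows in the same way from $d_n\to d>0$. In (ii), $U_n-S_n=O_{\mathbb P}(L(n^9b^{17})^{-1/16})=o_{\mathbb P}(1)$. In (iii), the density $e^{-|x|}/2$ satisfies (S1) with $\lambda_1=-1/4$, and independence gives (S2). Since $C_2>0$ for the plain weights, again $d>0$. $\square$
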